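# Optimal Player Reduction for Symmetric Games

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A designer who evaluates a mechanism by simulation has to solve the game it induces, and with a realistic number of participants that game is usually too large. A standard remedy is to solve a game with fewer players. In the *hierarchical reduction* of Wellman et al. [2005], players are grouped into classes whose members use the same strategy. The *deviation-preserving reduction* of Wiedenbeck and Wellman [2012] groups only the opponents of the player being evaluated. Vorobeychik [2007] proposes making reduction an automatic first step of empirical game analysis, whose output the solvers treat like any other game.

Such a step is safe only if solutions of the small game say something about the large one. To my knowledge, no reduction has been known to ensure this for all symmetric games. The evidence comes from experiments and from games with special structure. Wiedenbeck and Brinkman [2023] still describe the transfer of conclusions as a hope, and other work replaces reduction by regression [Sokota et al., 2019].

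I determine how many players a reduction needs. Consider a symmetric game with $k$ strategies and payoffs in $[0,1]$, in which each player faces $N$ opponents. Payoffs may depend on the opponents' choices arbitrarily, with no continuity assumption. I show that a game with at most
$$10\sqrt{N\,(k+\ln(1/\epsilon))}$$
opponents captures its set of symmetric equilibria up to regret $\epsilon$. The construction is hierarchical reduction with two changes: class sizes are random, and the levels of the hierarchy are combined with weights of both signs. The weights are explicit and do not depend on the payoffs. The construction also applies to infinite strategy sets, where the guarantee covers mixed strategies of bounded support size.

I then prove three lower bounds. First, for $k\le N$ and $e^{-N}\le\epsilon\le1/4$, the bound above is optimal up to an absolute constant, even if the reduced game is chosen with full knowledge of the payoffs. Second, negative weights are necessary: reductions that only select or average payoffs, including the two above, need $\Omega(N)$ opponents in the worst case to reach regret $1/10$. Third, linear reductions have a sharp threshold when $k\to\infty$ and $k/N\to0$. With $(1+\delta)\sqrt{Nk}$ opponents, the worst-case regret of a reduced equilibrium can be made to vanish. With $(1-\delta)\sqrt{Nk}$, it tends to the whole payoff range.

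All of these results concern symmetric mixed profiles and measure accuracy by regret. Payoffs of the reduced games need not lie in $[0,1]$.

## 2 Preliminaries

### 2.1 Notation

A symmetric game has $N+1$ players with a common strategy set $A$. When $A$ is finite I write $A=\{1,\dots,k\}$, with $k\ge2$. The opponents' play is a count vector $x\in X_N$, where $x_a$ is the number who choose $a$ and $\sum_ax_a=N$. The payoff to $a$ against $x$ is $u(a,x)\in[0,1]$.

Mixed strategies $p$ have finite support. When all opponents play $p$, their counts have the multinomial distribution
$$b_x(p)=N!\prod_a \frac{p_a^{x_a}}{x_a!},$$
and the *deviation payoff* of $a$ is $u(a,p)=\sum_xb_x(p)u(a,x)$.

### 2.2 Symmetric Equilibria

The regret of $p$ is
$$\operatorname{reg}_u(p)=\sup_a u(a,p)-\sum_ap_au(a,p).$$
The set of symmetric $\epsilon$-Nash equilibria is $\mathcal N_\epsilon(u)=\{p:\operatorname{reg}_u(p)\le\epsilon\}$.

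### 2.3 Reduced Games

A *reduced game* is a symmetric game $v$ on the same strategy set, with $n\ge1$ opponents and real payoffs. It can be viewed as a game with more opponents, and the same deviation payoffs, by ignoring all but $n$ opponents chosen at random.

For finite $A$, the functions $b_y(p)$, $y\in X_n$, form a basis of the polynomials of degree at most $n$ on the simplex. Specifying $v$ is therefore the same as specifying $k$ such polynomials.

The following requirement is the usual two-sided containment for estimated games [Vorobeychik, 2007, Areyan Viqueira et al., 2019]. The free threshold makes it independent of how $v$ is scaled.

**Definition 1.** *A reduced game $v$ is $\epsilon$-faithful to $u$ if, for some $\tau\ge0$,*
$$\mathcal N_0(u)\subseteq\mathcal N_\tau(v)\subseteq\mathcal N_\epsilon(u).$$

If all deviation payoffs of $u$ and $v$ agree to within $\epsilon/4$, then their regrets agree to within $\epsilon/2$, and $\tau=\epsilon/2$ works.

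**Definition 2.** *A linear reduction is a rule $v(a,y)=\sum_xK(y,x)u(a,x)$, where the real matrix $K$ does not depend on $u$ and has row sums 1.*

For a linear reduction I write $q_x(p)=\sum_yb_y(p)K(y,x)$, so that $v(a,p)=\sum_xq_x(p)u(a,x)$. Every family of polynomials $q_x$ of degree at most $n$ with $\sum_xq_x=1$ arises in this way.

## 3 Signed Hierarchical Reduction

### 3.1 Averaging Reductions

Call a rule an *averaging reduction* if each $v(a,y)$ is a fixed convex combination of the payoffs $u(a,x)$. The coefficients may depend on $a$. The hierarchical and deviation-preserving reductions are of this kind.

**Proposition 1.** *Let $A$ be finite and $n\le N/100$. For every averaging reduction there are a game $u$ and a strategy $p\in\mathcal N_0(v)$ with $\operatorname{reg}_u(p)>1/10$.*

The reason is the familiar obstacle to sample amplification [Axelrod et al., 2020]: no random procedure turns a few independent draws into many more. Proofs not given in the text are in the Appendix.

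### 3.2 Combining the Levels of the Hierarchy

**Definition 3.** *For $1\le j\le N$, choose $(s_1,\dots,s_j)$ uniformly among the $\binom{N-1}{j-1}$ sequences of positive integers with sum $N$. The $j$-class reduction of $u$ is the game with $j$ opponents given by*
$$u_j(a;a_1,\dots,a_j)=E\,u\big(a,\ s_1e_{a_1}+\dots+s_je_{a_j}\big),$$
*where $e_a$ is the count vector of one player choosing $a$.*

Thus reduced opponent $i$ dictates the strategy of a class of $s_i$ original opponents, and $u_N=u$. Each $u_j$ is an averaging reduction, so no low level is reliable alone. A signed combination of the low levels is.

**Theorem 2.** *For all positive integers $N$ and $r$ there are $n\le10\sqrt{Nr}$ and real weights $w_1,\dots,w_n$ with sum 1, depending only on $N$ and $r$, with the following property. For every strategy set and every symmetric game $u$ with $N$ opponents and payoffs in $[0,1]$, the reduced game $v=\sum_{j\le n}w_ju_j$ satisfies*
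$$|v(a,p)-u(a,p)|\le\sum_x|q_x(p)-b_x(p)|\le5^{-r}$$
*for every $a\in A$ and every $p$ supported on at most $r$ strategies.*

If $r\ge N/100$, take $v=u_N$. Otherwise let $L=\lceil3\sqrt{N/r}\rceil$, and define polynomials $Q$ and $P$ by
$$Q(N\sin^2\theta)=\frac{\sin^2L\theta}{L^2\sin^2\theta},\qquad P(i)=Q(i)^{2r+1}\prod_{t=1}^r\Big(1-\frac it\Big).\tag{1}$$
The weights are
$$w_j=\binom{N-1}{j-1}\sum_{t=0}^{j-1}(-1)^t\binom{j-1}{t}P(N-j+t).\tag{2}$$

To see where they come from, line up the opponents. The first draws a strategy from $p$. Each of the others copies the preceding opponent with probability $\beta$ and otherwise draws afresh. If $H_j(x\mid p)$ is the distribution of counts in the $j$-class reduction, this process has distribution
$$g_x(\beta)=\sum_{j=1}^N\binom{N-1}{j-1}(1-\beta)^{j-1}\beta^{N-j}H_j(x\mid p)=\sum_{i=0}^{N-1}g_{x,i}\,\beta^i.\tag{3}$$
The full game is the value at $\beta=0$, since $g_{x,0}=b_x(p)$. The first $n$ levels of the hierarchy determine the first $n$ Taylor coefficients at $\beta=1$. Extrapolation from one end to the other is possible because the coefficients in (3) obey a bound that does not involve $N$.

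**Lemma 3.** *If $p$ is supported on at most $r$ strategies, then for $0\le i<N$,*
$$\sum_{x\in X_N}|g_{x,i}|\le2^r\binom{i+r-1}{r-1}.$$

Given the lemma, it remains to find a low-degree polynomial that equals 1 at zero and is very small at $1,\dots,N-1$. Such polynomials are known from approximate inclusion–exclusion, Littlewood-type problems and quantum search [Kahn et al., 1996, Borwein et al., 1999, Buhrman et al., 1999]. Formula (1) is a variant of those constructions.

### 3.3 Finite and Infinite Games

**Corollary 4.** *For $0<\epsilon\le1$, every symmetric game with $N$ opponents, $k$ strategies and payoffs in $[0,1]$ has an $\epsilon$-faithful reduced game with at most $10\sqrt{N(k+\ln(1/\epsilon))}$ opponents.*

*Proof.* Apply Theorem 2 with $r=\max\{k,\lceil\log_5(4/\epsilon)\rceil\}\le k+\ln(1/\epsilon)$. □

When $A$ is infinite, Theorem 2 gives the regret of every $r$-strategy mixture to within $2\cdot5^{-r}$, against deviations to all of $A$. Moreover, $v(a,y)$ uses only payoffs against strategies that occur in $y$. An analyst can therefore add strategies to the model without revising any existing reduced payoff.

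## 4 A Lower Bound for Arbitrary Reductions

One might hope to do better by tailoring the reduced game to the payoffs. In the worst case this gains at most a constant factor.

**Theorem 5.** *There is an absolute constant $c>0$ such that the following holds for $2\le k\le N$ and $e^{-N}\le\epsilon\le1/4$. Some symmetric game with $N$ opponents, $k$ strategies and payoffs in $[0,1]$ has no $\epsilon$-faithful reduced game with fewer than $c\sqrt{N(k+\ln(1/\epsilon))}$ opponents.*

The proof counts sign patterns, in the manner of Warren [1968]. I construct many mixed strategies, any subset of which can be made exact equilibria while the rest have regret above $\epsilon$. Small games have too few parameters to reproduce every subset.

## 5 The Threshold for Linear Reductions

For a finite strategy set, a second construction achieves the best leading constant.

**Theorem 6.** *For $n\ge\sqrt{N(k-1)}$ there is a linear reduction with $n$ opponents such that, for every $p$, the vector $q(p)$ is a probability distribution and*
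$$\frac12\sum_x|q_x(p)-b_x(p)|\le\exp\left(-\frac{\big(n-\sqrt{N(k-1)}\big)^2}{4N}\right).$$

For example, a game with 10,000 opponents and five strategies reduces to one with 630 opponents, with every deviation payoff correct to within 0.01.

The construction truncates the spherical harmonic expansion of $\sqrt{b_x(p)}$ and squares the result. It is a multivariate relative of the approximation of $t^N$ in degree $O(\sqrt N)$ [Newman and Rivlin, 1976]. The idea of gaining a square by working with square roots of probabilities comes from quantum information [Drucker and de Wolf, 2011, Chiribella et al., 2013].

Define the worst-case regret of a reduction as the supremum of $\operatorname{reg}_u(p)$ over games $u$ with payoffs in $[0,1]$ and $p\in\mathcal N_0(v)$. Let $R(N,k,n)$ be its infimum over linear reductions with $n$ opponents.

**Theorem 7.** *Fix $\delta\in(0,1)$, and let $k\to\infty$ with $k/N\to0$. Then*
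$$R(N,k,n)\to\begin{cases}0&\text{if } n\ge(1+\delta)\sqrt{Nk},\\[2pt] 1&\text{if } n\le(1-\delta)\sqrt{Nk}.\end{cases}$$

I do not know the best constant for the unrestricted reductions of Section 4.

## 6 Mechanism Design with Reduced Games

Suppose that each design $\theta$ induces a symmetric game $u_\theta$ with $N$ opponents and $k$ strategies, and that the designer has a bounded objective $W(p,\theta)$. Following the pessimistic criterion of Vorobeychik [2007], put
$$V_\epsilon(\theta)=\inf\{W(p,\theta):p\in\mathcal N_\epsilon(u_\theta)\}.$$
Let $v_\theta$ be the reduction of Corollary 4, and let $\hat V(\theta)$ be the infimum of $W(p,\theta)$ over $\mathcal N_{\epsilon/2}(v_\theta)$. The containments in Definition 1 give
$$V_\epsilon(\theta)\le\hat V(\theta)\le V_0(\theta)\quad\text{for every }\theta.$$
Hence any maximizer $\hat\theta$ of $\hat V$ satisfies $V_0(\hat\theta)\ge\sup_\theta V_\epsilon(\theta)$.

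A reduced payoff combines many original payoffs with possibly large weights, which raises a concern about simulation noise. The concern disappears if all entries are estimated from one pool of samples. Assume that a simulation of $(a,x)$ returns an independent value in $[0,1]$ with mean $u(a,x)$.

**Proposition 8.** *Let $A$ be finite and $\epsilon,\alpha\in(0,1)$. Suppose that a linear reduction has $\sum_x|q_x(p)|\le2$ for all $p$, as in Corollary 4 and Theorem 6. Then*
$$k\left\lceil36\,|X_n|\,\epsilon^{-2}\big(k\ln(14n)+\ln(2k/\alpha)\big)\right\rceil$$
*simulations yield a game with $n$ opponents whose deviation payoffs are all within $\epsilon$ of those of $v$, with probability at least $1-\alpha$.*

The sampling cost is thus governed by the size of the reduced game.

## References

Enrique Areyan Viqueira, Cyrus Cousins, Eli Upfal, and Amy Greenwald. Learning equilibria of simulation-based games. arXiv:1905.13379, 2019.

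Brian Axelrod, Shivam Garg, Vatsal Sharan, and Gregory Valiant. Sample amplification: Increasing dataset size even when learning is impossible. In *International Conference on Machine Learning*, 2020.

Peter Borwein, Tamás Erdélyi, and Géza Kós. Littlewood-type problems on [0,1]. *Proceedings of the London Mathematical Society*, 79:22–46, 1999.

Harry Buhrman, Richard Cleve, Ronald de Wolf, and Christof Zalka. Bounds for small-error and zero-error quantum algorithms. In *Symposium on Foundations of Computer Science*, 1999.

Kevin E. Cahill and Roy J. Glauber. Ordered expansions in boson amplitude operators. *Physical Review*, 177:1857–1881, 1969.

Giulio Chiribella, Yuxiang Yang, and Andrew C.-C. Yao. Quantum replication at the Heisenberg limit. *Nature Communications*, 4:2915, 2013.

Feng Dai and Yuan Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

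Andrew Drucker and Ronald de Wolf. Uniform approximation by (quantum) polynomials. *Quantum Information and Computation*, 11:215–225, 2011.

Jeff Kahn, Nathan Linial, and Alex Samorodnitsky. Inclusion-exclusion: Exact and approximate. *Combinatorica*, 16:465–477, 1996.

G. G. Lorentz. Approximation by incomplete polynomials (problems and results). In *Padé and Rational Approximation*. Academic Press, 1977.

D. J. Newman and T. J. Rivlin. Approximation of monomials by lower degree polynomials. *Aequationes Mathematicae*, 14:451–455, 1976.

Samuel Sokota, Caleb Ho, and Bryce Wiedenbeck. Learning deviation payoffs in simulation-based games. In *AAAI Conference on Artificial Intelligence*, 2019.

Yevgeniy Vorobeychik. Mechanism design and analysis using empirical game models. Manuscript, University of Michigan, 2007.

Hugh E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178, 1968.

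Michael P. Wellman, Daniel M. Reeves, Kevin M. Lochner, Shih-Fen Cheng, and Rahul Suri. Approximate strategic reasoning through hierarchical reduction of large symmetric games. In *Twentieth National Conference on Artificial Intelligence*, pages 502–508, 2005.

Bryce Wiedenbeck and Erik Brinkman. Data structures for deviation payoffs. In *Autonomous Agents and Multiagent Systems*, 2023.

Bryce Wiedenbeck and Michael P. Wellman. Scaling simulation-based game analysis through deviation-preserving reduction. In *Autonomous Agents and Multiagent Systems*, 2012.

# Appendix

## A Proofs

### A.1 Proof of Proposition 1

Let $t=N^{-1/2}\le0.1$ and $p^\pm=(\frac12\pm t,\frac12\mp t,0,\dots,0)$. By Hoeffding's inequality, the total variation distance between $b(p^+)$ and $b(p^-)$ is at least $1-2e^{-2}>0.72$. For $n$ draws, the Bhattacharyya bound gives distance at most
$$\sqrt{1-(1-4t^2)^n}\le2t\sqrt n\le0.2.$$

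Let $q(p)$ be the distribution on $X_N$ that the reduction induces for strategy 1. Averaging cannot increase total variation, so $q(p^+)$ and $q(p^-)$ are within $0.2$. Hence for some $p\in\{p^+,p^-\}$ there is a set $E\subseteq X_N$ whose probability under $b(p)$ exceeds its probability $\mu$ under $q(p)$ by at least $0.26$.

Set $u(1,\cdot)=\mathbf 1_E$, and give every other strategy the constant payoff $\mu$. Then $p\in\mathcal N_0(v)$, while $\operatorname{reg}_u(p)\ge0.4\cdot0.26>0.1$. □

### A.2 Proof of Lemma 3

Write
$$\omega(\beta,\xi)=\frac{(1-\beta)(1-\xi)}{1-\beta\xi}.$$

**Claim.** *For $m\ge0$, all Taylor coefficients of $e^{-m\omega(\beta,\xi)}/(1-\beta\xi)$ at the origin are nonnegative.*

These coefficients are the squared matrix elements of the displacement operator of quantum optics [Cahill and Glauber, 1969]. Here is a direct proof.

Expand $\exp(UV+\sqrt m(U-V))=\sum_{l,i} e_{l,i}U^lV^i$, and let $U,V$ be independent standard complex Gaussians. For $\beta,\xi\in(0,1)$, orthogonality of monomials gives
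$$E\left|\exp\big(\sqrt{\beta\xi}\,UV+\sqrt{m\xi}\,U-\sqrt{m\beta}\,V\big)\right|^2=\sum_{l,i}l!\,i!\,e_{l,i}^2\,\xi^l\beta^i.$$
Integrate over $U$, using $E|e^{zU}|^2=e^{|z|^2}$, and then over $V$. The left side becomes
$$E\exp\big(\beta\xi|V|^2-2\sqrt{m\beta}(1-\xi)\operatorname{Re}V+m\xi\big)=\frac{1}{1-\beta\xi}\exp\Big(m\xi+\frac{m\beta(1-\xi)^2}{1-\beta\xi}\Big).$$
The last exponent equals $m-m\omega(\beta,\xi)$, which proves the claim.

Now take a variable $\xi_a$ for each of the $s\le r$ strategies in the support of $p$, and put
$$Y=\sum_a\frac{p_a\xi_a}{1-\beta\xi_a}.$$
A class of size $l$ playing $a$ contributes $p_a\beta^{l-1}\xi_a^l$ to $Y$. So for $x\in X_N$, the coefficient of $\xi^x$ in $Y^j$ is $\binom{N-1}{j-1}\beta^{N-j}H_j(x\mid p)$. By (3), $g_{x,i}$ is the coefficient of $\beta^i\xi^x$ in
$$\Phi=\sum_{j\ge0}(1-\beta)^{j-1}Y^j=\frac1{(1-\beta)(1-(1-\beta)Y)}=\frac1{\sum_ap_a\,\omega(\beta,\xi_a)}.$$

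In a complex neighborhood of the origin $\operatorname{Re}\omega>1/2$, and the integral
$$\Psi:=\frac{\Phi}{\prod_a(1-\beta\xi_a)}=\int_0^\infty\prod_a\frac{e^{-tp_a\omega(\beta,\xi_a)}}{1-\beta\xi_a}\,dt$$
converges uniformly. By the claim, $\Psi$ has nonnegative coefficients. Each coefficient of $\Phi=\Psi\prod_a(1-\beta\xi_a)$ is therefore bounded in absolute value by the corresponding coefficient of $\Psi\prod_a(1+\beta\xi_a)$.

Setting all $\xi_a=\xi$ sums these bounds over $x\in X_N$. Thus $\sum_x|g_{x,i}|$ is at most the coefficient of $\beta^i\xi^N$ in
$$\Big(\frac{1+\beta\xi}{1-\beta\xi}\Big)^s\frac1{\omega(\beta,\xi)}=\Big(\frac{1+\beta\xi}{1-\beta\xi}\Big)^s\Big(1+\sum_{l\ge1}(\beta^l+\xi^l)\Big).$$
For $i<N$, this is the coefficient of $z^i$ in $(1+z)^s(1-z)^{-s}$, which is at most $2^r\binom{i+r-1}{r-1}$. □

### A.3 Proof of Theorem 2

Assume $r<N/100$. The polynomial $Q$ in (1) has degree $L-1$, satisfies $Q(0)=1$, and for $0<i\le N$ obeys
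$$0\le Q(i)\le\frac{N}{L^2i}\le\frac{r}{9i}.$$
Put $n=\deg P+1$. Then
$$n=1+r+(2r+1)(L-1)\le2r+9\sqrt{Nr}\le10\sqrt{Nr}<N.$$

Apply the linear functional $\beta^i\mapsto P(i)$ to (3). The coefficient of $H_j$ becomes the weight $w_j$ in (2). It is a multiple of a finite difference of $P$ of order $j-1$, so it vanishes for $j>n$. Since $P(0)=1$,
$$q_x(p)=\sum_{j\le n}w_jH_j(x\mid p)=b_x(p)+\sum_{i=1}^{N-1}P(i)g_{x,i}.$$
Applying the same functional to $\sum_xg_x(\beta)=1$ gives $\sum_jw_j=1$.

The terms with $1\le i\le r$ vanish. For $i>r$, pair the factors $i-t$ and $i+t$ and use $r!^2\ge r(r/e)^{2r}$ to get
$$\binom{i-1}{r}\binom{i+r-1}{r-1}\le\frac{r\,i^{2r-1}}{r!^2}\le\frac1i\Big(\frac{ei}r\Big)^{2r}.$$
Lemma 3 now yields
$$\sum_x|q_x(p)-b_x(p)|\le\sum_{i>r}\frac{2^r}{i}\Big(\frac{ei}r\Big)^{2r}\Big(\frac r{9i}\Big)^{2r+1}=\Big(\frac{2e^2}{81}\Big)^r\sum_{i>r}\frac r{9i^2}\le5^{-r}.\qquad\square$$

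### A.4 Proof of Theorem 5

We may assume that $N$ exceeds a large absolute constant, since otherwise a small $c$ makes the statement trivial. Put $d=\min\{k-1,\lfloor N/1600^2\rfloor\}$. Then $d\ge1$, the ratio $d/k$ is bounded below by an absolute constant, and $6k^2\le24^d$.

Suppose that every game has an $\epsilon$-faithful reduced game with at most $n$ opponents, and hence one with exactly $n$.

**Counting.** Consider mixed strategies $p^1,\dots,p^M$ on the first $d+1$ strategies, each with $p^j_1\le1/4$. Call them *$\gamma$-free* if for every $z\in[-\gamma,\gamma]^M$ some $\phi:X_N\to[-1,1]$ satisfies $\sum_xb_x(p^j)\phi(x)=z_j$ for all $j$. I claim that such a family with $3\gamma/8>\epsilon$ forces
$$n+d\ge dM^{1/d}/66.\tag{4}$$

Take any $z\in\{0,\gamma\}^M$. Set $u(1,\cdot)=(1+\phi)/2$, and give the other strategies payoff $1/2$. Then $\operatorname{reg}_u(p^j)=(1-p^j_1)z_j/2$, which is either zero or greater than $\epsilon$. By faithfulness, the set $\{j:\operatorname{reg}_v(p^j)\le\tau\}$ takes all $2^M$ values as $(v,\tau)$ varies.

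That set is determined by $kM$ homogeneous linear inequalities in $D=k\binom{n+d}d+1$ unknowns. Homogeneous halfspaces in $\mathbb R^D$ have VC dimension $D$, so by Sauer's lemma there are at most $(ekM/D)^D$ truth patterns when $kM\ge D$. If $t=M/D\ge4$, then $t^2\le2^t\le ekt$. In all cases $t\le3k$, so
$$M\le6k^2\binom{n+d}{d}\le\Big(\frac{24e(n+d)}d\Big)^d.$$
This gives (4).

**Dependence on $k$.** Let $\rho=3\sqrt{d/N}$. Choose a maximal $\rho$-separated set $y^1,\dots,y^M$ in the nonnegative part of the ball of radius $1/2$ in $\mathbb R^d$. Comparing volumes gives $M\ge(4\rho)^{-d}$. Associate with each $y$ the strategy $p=(y_1^2,\dots,y_d^2,1-|y|^2)$.

Partition $X_N$ into sets $E_1,\dots,E_M$ by assigning each $x$ to an index that maximizes $b_x(p^j)$. Let $B_{ji}$ be the probability of $E_i$ under $p^j$. For $i\ne j$,
$$B_{ji}\le\sum_x\sqrt{b_x(p^i)b_x(p^j)}=\big\langle\sqrt{p^i},\sqrt{p^j}\big\rangle^N\le e^{-N|y^i-y^j|^2/2}.$$
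At most $(2t+3)^d$ of the points lie within $(t+1)\rho$ of $y^j$. Therefore
$$\sum_{i\ne j}B_{ji}\le\sum_{t\ge1}\big((2t+3)e^{-9t^2/2}\big)^d<0.1.$$
So $\|B-I\|_\infty\le0.2$ and $\|B^{-1}\|_\infty\le1.25$. Functions $\phi$ that are constant on each $E_i$ show that the family is $0.8$-free.

As $0.3>\epsilon$, inequality (4) gives $n+d\ge\sqrt{Nd}/792$. Since $d\le\sqrt{Nd}/1600$,
$$n\ge\sqrt{Nd}/1600\ge d.\tag{5}$$

**Dependence on $\epsilon$.** Let $\lambda=\min\{\ln(1/\epsilon),N/10\}$, which is at least $\ln(1/\epsilon)/10$. If $\lambda<14d$, then (5) finishes the proof. Otherwise put
$$J=\lfloor\sqrt{N\lambda}/80\rfloor\ge1,\qquad h=\frac{N}{8J},\qquad\nu=\frac{2\pi}{h},$$
so that $\nu^2N\le0.4\lambda$. For integers $j$ and $y\ge0$, define the real numbers
$$\kappa_j(y)=\int_{-1}^1(1-|t|)(1+\mathrm i\nu t)^ye^{-2\pi\mathrm ijt}\,dt.$$
If $Y$ is Poisson with mean $hj'$ for an integer $j'\ge0$, then $E(1+\mathrm i\nu t)^Y=e^{2\pi\mathrm ij't}$. Hence $E\kappa_j(Y)=\mathbf 1\{j=j'\}$.

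We also have
$$\sum_j|\kappa_j(y)|\le3e^{\nu^2y}.\tag{6}$$
To see this, let $j_0$ be an integer nearest to $y/h$, and let $f(t)$ be the integrand defining $\kappa_{j_0}(y)$. The numbers $\kappa_{j_0+j}(y)$ are the Fourier coefficients of $\tilde f(t)=f(t)+f(t-1)$ on $[0,1]$, and $\tilde f(0)=\tilde f(1)$. Direct estimates give
$$|\tilde f|\le e^{\nu^2y/2},\qquad|\tilde f'|\le e^{\nu^2y/2}(2+\pi+\nu^2y).$$
By Cauchy–Schwarz and Parseval, the sum in (6) is at most $\|\tilde f\|_\infty+\|\tilde f'\|_\infty/\sqrt{12}$, which proves (6).

For each $j\in\mathbb Z_{\ge0}^d$ with $\sum_aj_a\le J$, let $p^j_a=j_a/(4J)$ for $a\le d$, with the remaining mass on strategy $d+1$. There are $M=\binom{J+d}d$ such strategies. Given $z\in\mathbb R^M$, define
$$F(y)=\sum_jz_j\prod_{a\le d}\kappa_{j_a}(y_a).$$
Let $S$ be Poisson with mean $N/2$. The counts $Y_1,\dots,Y_d$ in $S$ draws from $p^j$ are independent Poisson variables with means $hj_a$, so $EF(Y)=z_j$.

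To define $\phi(x)$, order the $N$ opponents in $x$ at random, let $Y$ count the first $S$ of them, and take the expectation of $F(Y)\mathbf 1\{S\le N\}$. By (6),
$$|\phi|\le3^de^{\nu^2N}\|z\|_\infty\le e^{\lambda/2}\|z\|_\infty.$$
Since $e^{\nu^2}\le2$, discarding the event $S>N$ changes the expectation under $p^j$ by at most
$$e^{\lambda/2}\,E[2^{S-N}]\,\|z\|_\infty\le e^{N/20}e^{N/2}2^{-N}\|z\|_\infty\le\|z\|_\infty/2.$$
The linear map $z\mapsto(\sum_xb_x(p^j)\phi(x))_j$ is thus invertible, with inverse of norm at most 2. So the family is $\gamma$-free for $\gamma=e^{-\lambda/2}/2$.

Finally, $3\gamma/8>e^{-\lambda}\ge\epsilon$ and $M^{1/d}\ge(J+d)/d$. By (4) and (5),
$$2n\ge n+d\ge(J+d)/66\ge\sqrt{N\lambda}/5280.$$
Together with (5), this proves the theorem. □

### A.5 Proof of Theorem 6

For $\psi$ on the unit sphere of $\mathbb R^k$, let $h_x(\psi)=\sqrt{N!/\prod_ax_a!}\ \psi^x$. With $p_a=\psi_a^2$,
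$$h_x(\psi)^2=b_x(p),\qquad\sum_xh_x(\psi)h_x(\zeta)=\langle\psi,\zeta\rangle^N.$$

Let $G_l$ be the Gegenbauer polynomials of this sphere, normalized by $G_l(1)=1$. I use two standard facts [Dai and Xu, 2013]. The function $G_l(\langle\psi,\cdot\rangle)$ is a spherical harmonic of degree $l$. Also $tG_0=G_1$ and, for $l\ge1$,
$$tG_l(t)=\frac{l+k-2}{2l+k-2}G_{l+1}(t)+\frac l{2l+k-2}G_{l-1}(t).$$
Read these coefficients as the transition probabilities of a Markov chain with $L_0=0$. Then $t^N=\sum_l\Pr(L_N=l)G_l(t)$.

Let $f_x$ be the orthogonal projection of $h_x$ onto harmonics of degree at most $n$, and put $\alpha=\Pr(L_N\le n)$. Project $\langle\psi,\zeta\rangle^N$ in one variable or in both, and set $\zeta=\psi$. This gives
$$\sum_xh_x(\psi)f_x(\psi)=\sum_xf_x(\psi)^2=\alpha.$$

Projection commutes with sign changes of the coordinates, so $f_x^2$ is even in each coordinate. Hence $q_x=f_x^2/\alpha$ is a polynomial of degree at most $n$ in $p$, and $q(p)$ is a probability vector. The unit vectors $h$ and $f/\sqrt\alpha$ have inner product $\sqrt\alpha$. By Cauchy–Schwarz,
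$$\tfrac12\sum_x|b_x-q_x|\le\tfrac12\big\|h-f/\sqrt\alpha\big\|_2\,\big\|h+f/\sqrt\alpha\big\|_2=\sqrt{1-\alpha}.$$

It remains to bound $1-\alpha$. The recurrence gives $E[L_{i+1}^2-L_i^2\mid L_i]\le k-1$. By Jensen's inequality,
$$Z_i=\sqrt{L_i^2+(k-1)(N-i)}$$
is a supermartingale with $Z_0=\sqrt{N(k-1)}$ and $Z_N=L_N$. Given the past, each increment lies in an interval of length at most 2. The Azuma–Hoeffding inequality yields $1-\alpha\le\exp(-(n-Z_0)^2/(2N))$. Since $EL_N\le Z_0\le n$, we also have $\alpha>0$, as the construction requires. □

### A.6 Proof of Theorem 7

Above the threshold, Theorem 6 gives $R\le2e^{-\delta^2k/4}\to0$.

Below it, I show that an accurate reduction would force the polynomials $q_x$ to concentrate on small spherical caps, which their degree forbids. Integrals are over the unit sphere of $\mathbb R^k$ with uniform probability measure. The cap of angular radius $\rho$ about $\zeta$ is $C(\zeta,\rho)$. The following estimate is of the kind known for incomplete polynomials [Lorentz, 1977].

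**Claim.** *Let $m=k-2\ge1$, let $f$ be a polynomial of degree at most $t$, and suppose that $y_0=\rho(t+m)/m<1$. Then*
$$\int_{C(\zeta,\rho)}|f|\le m\exp\Big(-\frac m3(1-y_0^2)^{3/2}\Big)\int|f|.$$

To prove it, take a unit vector $e\perp\zeta$ and put $T(\theta)=f(\zeta\cos\theta+e\sin\theta)\sin^m\theta$. This is a trigonometric polynomial of degree at most $D=t+m$, with a zero of order at least $m$ at the origin. For complex $\theta$ it satisfies $|T(\theta)|\le\|T\|_\infty e^{D|\operatorname{Im}\theta|}$.

For $|w|<1$, let $y=2w/(1+w^2)$ and $s=(1-w^2)/(1+w^2)$. Then
$$\operatorname{Re}s=\frac{1-|w|^4}{|1+w^2|^2}\ge\frac{2|\operatorname{Im}w|(1-|w|^2)}{|1+w^2|^2}=|\operatorname{Im}y|.$$
So $T(my/D)e^{-ms}$ is analytic in $w$, bounded by $\|T\|_\infty$, and vanishes to order $m$ at zero. By Schwarz's lemma its modulus is at most $\|T\|_\infty|w|^m$.

For real $w$ we have $s=\sqrt{1-y^2}$ and $|w|e^s=e^{s-\operatorname{artanh}s}\le e^{-s^3/3}$. Consequently
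$$|T(\theta)|\le\|T\|_\infty\exp\Big(-\frac m3(1-y_0^2)^{3/2}\Big)\quad\text{for }|\theta|\le\rho.$$
Now $\|T\|_\infty\le\frac{2D+1}{2\pi}\int_{-\pi}^\pi|T|$, and $2\rho\cdot\frac{2D+1}{2\pi}\le m$. Integrating over $|\theta|\le\rho$ and averaging over $e$ proves the claim.

**Consequences of a regret bound.** Suppose that $n\le(1-\delta)\sqrt{Nk}$ and that, along a subsequence, some linear reduction has worst-case regret at most $1-3\eta$, for a fixed $\eta\in(0,1/3)$. For $k\ge1/\eta$, every $p$ and every $\phi:X_N\to[0,1]$ then satisfy
$$b(p)\cdot\phi\ge1-\eta\quad\Longrightarrow\quad q(p)\cdot\phi>\eta.\tag{7}$$
Otherwise, mix $\phi$ with the constant 1 until $q(p)\cdot\phi=\eta$. Give payoff $\phi$ to a strategy with $p_a\le1/k$, and payoff $\eta$ to all others. Then $p\in\mathcal N_0(v)$, but its true regret is at least $(1-\eta)(1-2\eta)>1-3\eta$.

Taking $\phi(x)=1-\eta\mathbf 1\{q_x(p)>0\}$ in (7) shows that
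$$\sum_x|q_x(p)|\le2/\eta\quad\text{for all }p.\tag{8}$$

**Typical counts.** Regard $q_x$ as a polynomial of degree at most $2n$ in $\psi$, through $p_a=\psi_a^2$. Put
$$\gamma=\sqrt{k/N},\qquad\rho=(1+\delta/4)\gamma/2,\qquad\zeta_x=\sqrt{x/N},$$
and let $\Omega$ be the set of $\psi$ with $\psi_a^2\ge\gamma/k$ for all $a$.

The measure of $\Omega$ is $e^{-o(k)}$. Indeed, a standard Gaussian vector has all squared coordinates at least $2\gamma$ with probability $(1-O(\sqrt\gamma))^k$. Given that event, its squared norm is at most $2k$ with probability at least $1/3$, by Markov's inequality.

For $\psi\in\Omega$, the means $\mu_a=Np_a$ are at least $1/\gamma\to\infty$. The inequality $4(\sqrt{1+z}-1)^2\le z^2+3|z|^3$, valid for $z\ge-1$, gives
$$4N|\zeta_x-\sqrt p|^2\le\sum_a\frac{(x_a-\mu_a)^2}{\mu_a}+3\sum_a\frac{|x_a-\mu_a|^3}{\mu_a^2}.$$
Under $b(p)$, the first sum is Pearson's statistic, with mean $k-1$ and variance at most $2k+\sum_a1/\mu_a\le3k$. The second has mean $O(k\sqrt\gamma)=o(k)$.

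So the set $E(\psi)=\{x:\sqrt p\in C(\zeta_x,\rho)\}$ has probability $1-o(1)$, uniformly on $\Omega$. By (7),
$$\int_\Omega\sum_{x\in E(\psi)}|q_x|\ge\eta\,e^{-o(k)}.\tag{9}$$

**Localization.** Put $\kappa=\delta/8$ and $L=\lceil\kappa/\rho\rceil$, so that $L\rho\to\kappa$. If $\theta$ is the angle between $\psi$ and $\zeta$, then
$$F=\frac{\sin^2(L\theta/2)}{L^2\sin^2(\theta/2)}$$
is a polynomial of degree $L-1$ in $\psi$. It satisfies $1-L^2\theta^2/12\le F\le\min\{1,\pi^2/(L\theta)^2\}$. Thus, eventually, $F^k\ge e^{-\kappa^2k}$ on $C(\zeta,\rho)$ and $F^k\le4^{-k}$ outside $C(\zeta,2\pi\rho/\kappa)$.

Apply the claim to $f=q_xF^k$, whose degree is at most $2n+\kappa k/\rho$. Here
$$y_0\le(1-\delta)(1+\delta/4)+\kappa+o(1)\le1-\delta/2,$$
so $(1-y_0^2)^{3/2}/3\ge\delta^2/9$. For large $k$ and every $\zeta$ we obtain
$$\int_{C(\zeta,\rho)}|q_x|\le e^{-\delta^2k/12}\Big(\int_{C(\zeta,\,2\pi\rho/\kappa)}|q_x|+4^{-k}\int|q_x|\Big).\tag{10}$$

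**Summing over signs.** Fix an $x$ that occurs in (9). Then $\zeta_x$ is within $\rho$ of some nonnegative $\psi^0\in\Omega$. The set $\{\psi:x\in E(\psi)\}$ is covered by the caps $C(\sigma\zeta_x,\rho)$, where $\sigma$ ranges over the $2^k$ sign changes.

If the enlarged caps about $\sigma\zeta_x$ and $\sigma'\zeta_x$ meet, then $|\sigma\psi^0-\sigma'\psi^0|=O(\rho)$. Each differing sign adds at least $4\gamma/k$ to the squared distance. So $\sigma$ and $\sigma'$ differ in $O(\rho^2k/\gamma)=o(k)$ places, and no point lies in more than $e^{o(k)}$ enlarged caps.

Sum (10) over $\sigma$ and then over $x$, and use (8):
$$\int_\Omega\sum_{x\in E(\psi)}|q_x|\le e^{-\delta^2k/12}\big(e^{o(k)}+2^{-k}\big)\frac2\eta.$$
This contradicts (9) for large $k$. Hence $R\to1$. □

### A.7 Proof of Proposition 8

Let $D=|X_n|\ge2$. Choose $D$ points of the simplex that maximize the absolute determinant of a basis of the polynomials of degree at most $n$. By Cramer's rule, their Lagrange polynomials are bounded by 1. Interpolating each $q_x$ at these points gives
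$$Z:=\sum_x\max_p|q_x(p)|\le2D.$$

Let $T$ be the ceiling in the statement. Draw $x^1,\dots,x^T$ independently from $\pi(x)=\max_p|q_x(p)|/Z$. For each $t$ and $a$, let $Y_{t,a}$ be a simulation of $(a,x^t)$. Define the estimated game by its deviation payoffs,
$$\hat v(a,p)=\frac1T\sum_t\frac{q_{x^t}(p)}{\pi(x^t)}Y_{t,a}.$$
Each summand has mean $v(a,p)$, variance at most $4D$, and distance at most $3D$ from its mean. By Bernstein's concentration inequality, the error at a fixed $(a,p)$ exceeds $\epsilon/2$ with probability at most $2\exp(-T\epsilon^2/(36D))$.

Under $p_a=\psi_a^2$, the error restricts to a trigonometric polynomial of degree at most $2n$ on each great circle. Its derivative there is at most $2n$ times its supremum. The supremum is therefore at most twice the maximum over an angular $1/(4n)$-net of the sphere. Such a net exists with at most $(1+4\pi n)^k\le(14n)^k$ points. A union bound over the net and the $k$ strategies completes the proof. □
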